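# On the Complexity of Derivative-Free Least Squares without Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares and ridge regression when each example reveals only its loss at one query point. The known $1/T$ error rates in this setting deteriorate as the curvature of the objective vanishes, and without curvature the known bounds are of order $1/\sqrt T$. We show that no curvature is needed. Over all sub-Gaussian data distributions in dimension $d$, the minimax error is $\min\{1,\sqrt{d^2/T},\,d^{5/2}/T\}$ up to logarithmic factors. More generally, we determine the minimax error for every ridge parameter in $[0,1]$ and every bound on the norm of the instances. The algorithm estimates gradients by querying at a random scale and recording only whether the loss exceeds a threshold. Finally, we show that the fast rate can fail for other strongly convex and smooth losses, already in one dimension.

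## 1 Introduction

Suppose that a learner never sees its training examples. For each example it may propose one linear predictor, and it is told the squared loss of that predictor. How many examples does it need to predict nearly as well as the best linear predictor of bounded norm?

This is a derivative-free stochastic convex optimization problem with a quadratic objective. Shamir (2013) showed that for strongly convex quadratics under generic noise, the optimal error after $T$ queries in dimension $d$ is $\Theta(d^2/T)$. He also observed that the noise in regression is not generic, and obtained $O(d/(\lambda T))$ for ridge regression with parameter $\lambda$ and instances of bounded norm. Both upper bounds need strong convexity. For plain least squares one must add a ridge term and tune it, which gives only $\sqrt{d^2/T}$ or $\sqrt{d/T}$.

A learner who sees the examples needs no ridge term. For bounded data the error is then $O(d/T)$, however degenerate the distribution is (Koren and Levy, 2015; see also Shamir, 2015). The reason is that directions of small curvature also carry little gradient noise. A single loss value mixes the noise of all directions, so it is unclear whether this effect survives.

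As far as we know, later work does not address this question. Bach and Perchet (2016) obtain rates approaching $\sqrt{d^2/T}$ for highly smooth convex functions. Yu et al. (2023) determine the asymptotic error for a fixed quadratic, with a constant that diverges as a nonzero eigenvalue of the Hessian tends to zero. Schmidt-Hieber and Koolen (2023) obtain nearly optimal rates of order $d^2/T$ for linear regression from loss queries, assuming a nondegenerate design. For general convex functions and small error $\varepsilon$, the number of queries lies between $\Omega(d^{5/2}/\varepsilon^2)$ (Rajaraman and Han, 2026) and $\tilde O(d^{2.71}/\varepsilon^2)$ (Obozov et al., 2026).

Our contributions are as follows (see also Table 1).

- We prove that one loss value per example suffices for a $\tilde O(1/T)$ rate, with no regularization, no eigenvalue assumption, and no model for the labels. If the instances have norm of order $R$, where $1\le R\le\sqrt d$, the error is $\tilde O(Rd^2/T)$.
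- We prove a matching lower bound, and in fact characterize the error jointly in $d,T,R$ and $\lambda$. For general sub-Gaussian instances ($R=\sqrt d$) the fast rate is $d^{5/2}/T$. The extra factor $\sqrt d$ over $d^2/T$ is the price of not knowing the covariance of the instances.
- We exhibit a loss whose second derivative lies in $[1,3]$ and whose error is $\tilde\Omega(1/\sqrt T)$ in dimension one. Thus strong convexity and smoothness of the loss do not explain the fast rate.

Like the ridge regression algorithm of Shamir (2013), our algorithm queries points far outside the set of candidate predictors. We will see that this is necessary. Our main lower bounds allow arbitrary queries.

Section 2 defines the problem. Section 3 treats the squared loss, Section 4 treats other losses, and Section 5 lists open questions. Appendix A gives better rates for known covariance and for Gaussian instances. Appendix B contains the remaining proofs.

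| Setting | Earlier upper bound | Minimax error |
|---|---|---|
| Least squares, $R=\sqrt d$ | $\sqrt{d^2/T}$ | $\min\{\sqrt{d^2/T},\ d^{5/2}/T\}$ |
| Least squares, $R=1$ | $\sqrt{d/T}$ | $\min\{\sqrt{d/T},\ d^2/T\}$ |
| Ridge regression, $R=1$ | $\min\{\sqrt{d/T},\ d/(\lambda T)\}$ | $\min\{\sqrt{d/T},\ d/(\lambda T),\ d^2/T\}$ |
| The loss of Section 4, $d=1$ | $1/\sqrt T$ | $1/\sqrt T$ |

*Table 1: Special cases of our results. Constants, logarithmic factors and the trivial bound $O(1)$ are omitted.*

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|w\|_H^2=w^\top Hw$. The letters $C,c$ denote positive absolute constants that may change between occurrences. A tilde, as in $\tilde O$, hides powers of $\log T$, and $T\ge2$ throughout.

Let $\mathcal W$ be the unit ball of $\mathbb R^d$. For an unknown distribution of $(x,y)\in\mathbb R^d\times\mathbb R$ and a given $\lambda\in[0,1]$, let
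$$F_\lambda(w)=\mathbb E\big[(\langle w,x\rangle-y)^2\big]+\lambda\|w\|^2,$$
and let $w^*$ minimize $F_\lambda$ over $\mathcal W$. In each of $T$ rounds, the learner chooses a point $w\in\mathbb R^d$, possibly adaptively and at random. It observes only $v=(\langle w,x\rangle-y)^2$, for a fresh example $(x,y)$. It then returns $\bar w_T\in\mathcal W$, and its *error* is $\mathbb E[F_\lambda(\bar w_T)-F_\lambda(w^*)]$.

**Assumption 1.** For a known $R\in[1,\sqrt d]$ and all $u\in\mathcal W$,
$$\mathbb E\,e^{y^2}\le e,\qquad \mathbb E\,e^{\langle u,x\rangle^2}\le e,\qquad \mathbb E\,e^{\|x\|^2/R^2}\le e .$$

Every distribution with $\|x\|\le1$ and $|y|\le1$ satisfies this with $R=1$. For $R=\sqrt d$, the third condition follows from the second by Jensen's inequality. The assumption does not compare the tails in a direction with the variance in that direction, so it allows arbitrarily rare features. Writing $\Sigma=\mathbb E[xx^\top]$, it implies that $\Sigma\preceq I$, that $\operatorname{tr}\Sigma\le R^2$, and that $0\le F_\lambda\le5$ on $\mathcal W$.

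Our rates are expressed through
$$\Delta=\min\left\{1,\ R\sqrt{\frac dT},\ \frac{Rd^2}{T}\right\},\qquad
\Gamma_\lambda=\min\left\{\frac{R^2d}{\lambda T},\ \frac{d^2}{T}+\frac{R^2d^4}{\lambda T^2}\right\},$$
with $\Gamma_0=\infty$. Note that $\Gamma_\lambda\ge\Delta^2/\lambda$, so $\min\{\Delta,\Gamma_\lambda\}=\Delta$ whenever $\lambda\le\Delta$.

## 3 The Squared Loss

We show that the minimax error is $\min\{\Delta,\Gamma_\lambda\}$ up to logarithmic factors. In particular, it is $\Delta$ for plain least squares.

### 3.1 Upper Bounds

**Theorem 1.** *There is a querying strategy such that, for every distribution satisfying Assumption 1,*
$$\mathbb E[F_\lambda(\bar w_T)-F_\lambda(w^*)]\le C\log^{11}(T)\,\min\{\Delta,\Gamma_\lambda\}.$$

To see the difficulty, let $d=1$ and $|y|=1$, and let $x$ equal $1$ with a small probability $q$ and $0$ otherwise. The curvature is of order $q$, and so is the second moment of a true stochastic gradient at the origin. The usual one-point estimate (Flaxman et al., 2005) queries $sr$, for a random sign $r$, and returns $vr/s$. Its second moment is at least $s^{-2}+qs^2\ge2\sqrt q$. No query distance $s$ makes this comparable to the curvature.

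We therefore use a nonlinear function of the observed loss. At a query $w+s\omega$ the loss is $(U+sV)^2$, where $U=\langle w,x\rangle-y$ and $V=\langle\omega,x\rangle$. The directional derivative we want is $2\mathbb E[UV]$.

**Lemma 1.** *For all real $U,V$ and $h>0$ with $h\ge2|U|$,*
$$\int_{\mathbb R}\frac{\operatorname{sgn}s}{s^2}\,\mathbf 1\{|U+sV|>h\}\,ds=\frac{2UV}{h^2-U^2},\qquad
\int_{\mathbb R}\frac{1}{|s|^3}\,\mathbf 1\{|U+sV|>h\}\,ds\le\frac{4V^2}{h^2}.$$

*Proof.* The case $V=0$ is trivial, and by symmetry we may take $V>0$. The indicator equals one when $s>(h-U)/V$ or $s<-(h+U)/V$. So the first integral is $\frac V{h-U}-\frac V{h+U}$. Both ranges lie in $\{|s|>h/(2V)\}$, which gives the second claim. ∎

The first formula recovers $UV$ from the event that the loss exceeds $h^2$, apart from a factor $1/(1-U^2/h^2)$. The second makes the variance proportional to $V^2$, so that examples with $V=0$ add no noise. We remove the unwanted factor by extrapolating over several thresholds, with the classical weights of high-order finite differences (used in stochastic optimization since Fabian, 1967). Set
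$$L=\lceil\log T\rceil,\quad K=4L,\quad \tau=10\sqrt L,\quad h_i=\frac{2K\tau}{i},\quad c_i=\prod_{1\le j\le K,\ j\ne i}\frac{j^2}{j^2-i^2}\qquad(1\le i\le K).$$

> **Algorithm 1: Gradient descent from thresholded losses**
>
> Input: a positive definite matrix $H$ and parameters $\lambda,\alpha>0$. Let $w_1=0$ and $n=\lfloor T/2\rfloor$.
>
> For $t=1,\dots,n$:
> 1. Draw $r\in\{-1,1\}^d$, $i\in\{1,\dots,K\}$ and $\gamma\in[-1,3]$ uniformly and independently. Let $s=\pm T^\gamma$, with an independent uniform sign.
> 2. Query $w_t+sH^{-1/2}r$ and receive $v$.
> 3. Let $Y=4K\log(T)\,c_ih_i^2s^{-1}\mathbf 1\{v>h_i^2\}$ and $\tilde g=2YH^{1/2}r+2\lambda w_t$.
> 4. Let $w_{t+1}$ be the $\|\cdot\|_H$-projection of $w_t-\frac1{2\alpha t}H^{-1}\tilde g$ on $\mathcal W$.
>
> Return $\frac1n\sum_{t=1}^nw_t$.

The next two lemmas are proved in Appendix B. Both assume that $T\ge R^2d$ and that $T$ exceeds a large enough absolute constant.

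**Lemma 2.** *Suppose that $1/T\le\lambda\le1$ and $\lambda I\preceq H\preceq4I$. Conditionally on $w_t$,*
$$\|\mathbb E\tilde g-\nabla F_\lambda(w_t)\|\le\frac CT,\qquad \mathbb E\|\tilde g\|_{H^{-1}}^2\le CL^5d\,\big(1+\operatorname{tr}(H^{-1}\Sigma)\big).$$
*If also $\alpha\le1$ and $\alpha H\preceq\Sigma+\lambda I$, then the error of Algorithm 1 is at most*
$$CL^6\,\frac{d\,(1+\operatorname{tr}(H^{-1}\Sigma))}{\alpha T}.$$

The ideal choice is $H=\Sigma+\lambda I$, but we cannot afford to learn this matrix. We can learn a coarser version.

**Lemma 3.** *There is an absolute constant $C_1\ge1$ with the following property. If $\min\{1,C_1L^5R^2d^2/T\}\le\mu\le1$, then $T/2$ queries suffice to compute a matrix $H$ such that, with probability at least $1-1/T$,*
$$\Sigma+\mu I\preceq H\preceq4(\Sigma+\mu I)\qquad\text{and}\qquad H\preceq4I .$$

The proof uses recursive preconditioning, as in Kamath et al. (2019). Obozov et al. (2026) likewise learn the geometry of a convex function at a scale coarser than the target accuracy.

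*Proof of Theorem 1.* Since $\min\{\Delta,\Gamma_\lambda\}\ge1/T$, the claim is trivial for bounded $T$. It is also trivial if $\Delta=1$. So assume that $T$ is large and $\Delta<1$, which implies $T\ge R^2d$.

First let $\lambda\ge1/T$. Lemma 2 with $H=I$ and $\alpha=\lambda$ gives error $CL^6R^2d/(\lambda T)$. Alternatively, take $H$ from Lemma 3 with
$$\mu=\min\{1,\ \lambda+C_1L^5R^2d^2/T\},$$
and let $\alpha=\lambda/(4\mu)$. When Lemma 3 succeeds, $\alpha H\preceq\Sigma+\lambda I$ and $\operatorname{tr}(H^{-1}\Sigma)\le d$. Its failure contributes at most $5/T$ to the error (we return $0$ if a computed matrix is not positive definite). The error is therefore at most
$$CL^6\frac{d^2\mu}{\lambda T}\le CL^{11}\left(\frac{d^2}T+\frac{R^2d^4}{\lambda T^2}\right).$$
Choosing between the two options gives error $CL^{11}\Gamma_\lambda$.

Substitution shows that $\Gamma_\Delta\le2\Delta$. If $\lambda\ge\Delta$, then $\Gamma_\lambda\le2\Delta$ by monotonicity, and we are done. If $\lambda<\Delta$, we run the method for $F_\Delta$. This function differs from $F_\lambda$ by at most $\Delta$ on $\mathcal W$, so the error is at most $CL^{11}\Delta$. ∎

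### 3.2 Lower Bounds

For $R=\sqrt d$, the algorithm learns the covariance only down to eigenvalues $\mu\approx d^3/T$. Balancing $\lambda$ against $d^2\mu/(\lambda T)$ then gives $d^{5/2}/T$. We now show that no strategy does better.

**Theorem 2.** *For all $d,T$, all $R\in[1,\sqrt d]$ and $\lambda\in[0,1]$, and every querying strategy, some distribution satisfying Assumption 1 has*
$$\mathbb E[F_\lambda(\bar w_T)-F_\lambda(w^*)]\ge c\,\min\{\Delta,\Gamma_\lambda\}.$$

The hard distribution has a hidden subspace outside which the loss is very noisy. Finding it takes about $d^3$ informative examples, and we make such examples just rare enough to prevent this.

The argument builds on Rajaraman and Han (2026), who hide a linear map inside a non-quadratic convex function observed with additive noise. We take from them the hidden map, its posterior Fisher matrix, and the use of that matrix to bound how accurately a query can be aimed. Here the masking comes from the variance of the loss, and Hardy's inequality takes the place of their Sobolev inequality.

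*Proof.* Suppose first that $d$ is bounded by an absolute constant, so that $\Delta\le C/T$. Let $x$ be the first basis vector, and let $y\in\{-1,1\}$ have mean $\pm1/(4\sqrt T)$. By Pinsker's inequality, even a learner who sees the examples fails to find the sign with probability at least $1/4$ in one of the two cases. This costs $c/T$. Hence we may assume that $m=\lfloor d/2\rfloor$ is large.

**The construction.** Write $w=(a,b)$ with $a,b\in\mathbb R^m$. If $d$ is odd, the last coordinate of $x$ will be zero. Let $\nu=R^2/d$, and fix parameters $p,\epsilon\in(0,1]$ and $0\le\nu'\le\min\{\nu,\lambda\}$. Draw $G\in\mathbb R^{m\times m}$ and $\theta\in\mathbb R^m$ once, with independent $\mathcal N(0,1/m)$ entries.

Each example equals $(0,0)$ with probability $1-p$. Otherwise it is *active*, and
$$8x=\Big(\sqrt\nu\,\xi,\ -\sqrt\nu\,G^\top\xi+\sqrt{\nu'}\,\zeta+\epsilon\eta\,\theta\Big),\qquad 8y=\eta+\eta',$$
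where $\xi,\zeta\in\mathbb R^m$ and $\eta,\eta'\in\mathbb R$ are independent standard Gaussians. For an active example, $Z=8(\langle w,x\rangle-y)$ is a centered Gaussian with variance
$$Q(w)=1+\nu\|a-Gb\|^2+\nu'\|b\|^2+(1-\epsilon\langle\theta,b\rangle)^2 .$$
Thus $F_\lambda(w)=pQ(w)/64+\lambda\|w\|^2$.

Call $(G,\theta)$ *regular* if $\|G\|\le3$ and $1/2\le\|\theta\|\le2$. The probability of this tends to one as $m\to\infty$. For a regular pair and an active example, each of $y$, $\langle u,x\rangle$ (for $u\in\mathcal W$) and $x/R$ is a centered Gaussian $X$ with $\mathbb E\|X\|^2\le1/4$. Any such Gaussian has $\mathbb Ee^{\|X\|^2}\le\sqrt2$, so Assumption 1 holds.

**Measuring information.** We help the learner by revealing whether each example is active and, if so, the value of $Z$. Let $\mathbb E_t$ condition on the learner's random seed and on the first $t$ observations. Let $\pi_t$ be the corresponding posterior density of $(G,\theta)$. Define the $m\times m$ matrices
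$$A_t=\frac1{m^2}\mathbb E_t\big[(\nabla_G\log\pi_t)^\top(\nabla_G\log\pi_t)\big],\qquad
B_t=\frac1m\mathbb E_t\big[(\nabla_\theta\log\pi_t)(\nabla_\theta\log\pi_t)^\top\big],$$
so that $A_0=B_0=I$. The next two lemmas are proved in Appendix B.

**Lemma 4.** *The matrices $A_t,B_t$ are positive definite. If query $t+1$ is $(a,b)$ and $Q=Q(a,b)$, then*

1. $\mathbb E_tA_{t+1}\preceq A_t+\frac{2p\nu}{m^2}\,\mathbb E_t[1/Q]\,bb^\top$ *and* $\mathbb E_tB_{t+1}\preceq B_t+\frac{2p\epsilon^2}{m}\,\mathbb E_t[1/Q]\,bb^\top$;
2. $\nu\,\mathbb E_t[1/Q]\;b^\top A_t^{-1}b\le4$;
3. $\mathbb E_t\|\theta-\mathbb E_t\theta\|^2\ge1-\frac1m\log\det B_t$.

**Lemma 5.** *Let $\delta=10^{-7}$. If $\mathbb E\log\det B_T\le3\delta m$, then for some regular pair the error is at least $c\,(p\epsilon)^2/(\lambda+p\epsilon)$.*

Let $S_t=B_t+\delta A_t$. We use concavity of $\log\det$, the identity $\det(S+uu^\top)=(1+u^\top S^{-1}u)\det S$, and the bound $S_t^{-1}\preceq\delta^{-1}A_t^{-1}$. Parts 1 and 2 of Lemma 4 then give
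$$\mathbb E_t\log\det S_{t+1}-\log\det S_t\le2p\left(\frac{\epsilon^2}m+\frac{\delta\nu}{m^2}\right)\mathbb E_t[1/Q]\;b^\top S_t^{-1}b\le\frac{8p\epsilon^2}{\delta\nu m}+\frac{8p}{m^2}.$$
By part 3, $\log\det S_t\ge\log\det B_t$ has an integrable lower bound. We may therefore take expectations and sum:
$$\mathbb E\log\det B_T\le\delta m+\frac{8pT\epsilon^2}{\delta\nu m}+\frac{8pT}{m^2}.\tag{1}$$

**Choosing the parameters.** Let
$$\nu'=0,\qquad p=\min\left\{1,\frac{\delta m^3}{8T}\right\},\qquad\epsilon^2=\min\left\{1,\frac{\delta^2\nu m^2}{8pT}\right\}.$$
Then (1) is at most $3\delta m$. Moreover,
$$p\epsilon=\min\left\{p,\ \delta m\sqrt{\frac{\nu p}{8T}}\right\}\ge c\min\left\{1,\frac{d^3}T,R\sqrt{\frac dT},\frac{Rd^2}T\right\}=c\Delta .$$
By Lemma 5, the worst-case error is at least
$$c\min\{\Delta,\ \Delta^2/\lambda\}.\tag{2}$$
This proves the theorem if $\lambda\le\Delta$. It also does so if $\lambda>\Delta$ and $T\le d^3$, because then $\Delta^2/\lambda=R^2d/(\lambda T)$.

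In the remaining case, $T>d^3$ and $\lambda>\Delta=Rd^2/T$, so (2) equals $cR^2d^4/(\lambda T^2)$. We make a second choice of parameters:
$$p=1,\qquad\nu'=\min\{\nu,\lambda\},\qquad\epsilon^2=\delta\nu'm^2/T.$$
Here $\epsilon^2\le\lambda\Delta\le\lambda^2$. Since $Q\ge\nu'\|b\|^2$, part 1 of Lemma 4 gives
$$\mathbb E\log\det B_T\le\mathbb E\operatorname{tr}B_T-m\le\frac{2T\epsilon^2}{m\nu'}=2\delta m.\tag{3}$$
By Lemma 5, the worst-case error is at least a constant multiple of $\epsilon^2/\lambda$, and hence of $\min\{d^2/T,\ R^2d/(\lambda T)\}$. The larger of this bound and (2) is at least $c\,\Gamma_\lambda$. ∎

The same proof shows that distant queries are needed. Let $\lambda=\nu'=0$ and $p=1$, and suppose that all queries have norm at most $M$. Using $Q\ge1$ in (3) gives the bound $2T\epsilon^2M^2/m$. For large $d$, the error is therefore at least $c\min\{1,d/(M\sqrt T)\}$.

## 4 Strongly Convex and Smooth Losses

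Now replace the square by a known loss $\ell$. A query returns $\ell(\langle w,x\rangle-y)$, and the objective is $F(w)=\mathbb E\,\ell(\langle w,x\rangle-y)$. When bounded examples are observed in full, every loss with $1\le\ell''\le3$ admits an $O(d/T)$ rate (Koren and Levy, 2015). With loss values alone, such a loss can behave very differently from the square. Consider
$$\ell(z)=z^2+\frac12\sum_{j\ge1}\frac{1-\cos(jz)}{j^4},$$
which is even and satisfies $1\le\ell''\le3$.

**Theorem 3.** *For this loss, $d=R=1$, and every querying strategy, some distribution satisfying Assumption 1 has*
$$\mathbb E[F(\bar w_T)-F(w^*)]\ge\frac{c}{\sqrt T\log^3T}.$$

This is tight up to logarithms, by the general upper bound of Obozov et al. (2026).

In the construction, only a fraction of about $1/\sqrt T$ of the examples have $x\ne0$. The sign of $w^*$ is encoded in a rapid oscillation of their density. At small queries, the other examples mask them. At large queries they stand out, but the oscillation averages away. The squared loss is essentially unaffected by this oscillation, since its risk depends only on second moments. The loss $\ell$ has components at all integer frequencies, so its minimizer moves. The proof is in Appendix B.

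## 5 Discussion

We determined, up to logarithms, the minimax error of least squares and ridge regression from one loss value per example. A fast rate holds without strong convexity, but its dependence on the dimension can be worse than quadratic.

Several questions remain. The power of the logarithm in Theorem 1 is surely not optimal. Our bounds fix the scale of the labels and of the predictors, and a finer analysis could account for small optimal risk. Finally, Theorems 1 and 3 place two similar losses at opposite extremes. We do not know which losses admit a fast rate, or which intermediate rates occur.

## Appendix A: Improved Results for Known Covariance and Gaussian Instances

The factor $R$ in the rate $Rd^2/T$ disappears if the covariance is known or can be learned cheaply.

**Theorem 4.** *Let $\lambda=0$. Under Assumption 1, error $CL^6d^2/T$ is attainable in each of the following cases:*

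1. *$\Sigma$ is known.*
2. *$x$ is a centered Gaussian with unknown covariance, and $T\ge CL^5d^3$.*

*Proof.* We may assume that $T$ is large and $T\ge d^2$. It suffices to optimize $F_{1/T}$. In the first case, apply Lemma 2 with $H=\Sigma+I/T$ and $\alpha=1$.

In the second case, the vector $z$ in the proof of Lemma 3 is a centered Gaussian with covariance at most $I$. Hence $\mathbb E\|z\|^4\le3d^2$, and $\|z\|^2\le CLd$ with probability at least $1-T^{-20}$. We may therefore replace $R^2/\mu$ by $d$ throughout that proof, and take $\mu=1/T$. Now apply Lemma 2 with $\alpha=1/4$. ∎

For $T\le\delta m^3/8$, the distribution behind (2) has $p=1$ and is Gaussian. So for Gaussian instances, the error is at least $cR/d$ when $T=cd^3$, and it drops to $\tilde O(1/d)$ when $T$ grows by a polylogarithmic factor.

## Appendix B: Additional Proofs

### B.1 Proof of Lemma 2

**The weights.** Evaluating the product gives $c_i=2(-1)^{i-1}\binom{2K}{K+i}/\binom{2K}K$, so $|c_i|\le2$. By Lagrange interpolation, $\sum_ic_iP(i^2)=P(0)$ for every polynomial $P$ of degree less than $K$. For $0\le z\le1/(4K^2)$, apply this to
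$$P(q)=\frac1{1-qz}\left(1-\prod_{j=1}^K\frac{(q-j^2)z}{1-j^2z}\right).$$
This is such a polynomial, because for $z>0$ the bracket vanishes at $q=1/z$. It satisfies $P(i^2)=1/(1-i^2z)$ and $|P(0)-1|\le3^{-K}$. Taking $z=U^2/(2K\tau)^2$, we get
$$\left|\sum_{i=1}^K\frac{c_ih_i^2}{h_i^2-U^2}-1\right|\le3^{-K}\le T^{-4}\qquad\text{whenever }|U|\le\tau.\tag{4}$$
Note also that $h_i\ge2\tau$, that $\sum_ih_i^2\le CL^3$, and that $|Y|\le CL^5T$ always.

**The moments.** Fix $w_t$ and $r$, and let $U=\langle w_t,x\rangle-y$ and $V=\langle H^{-1/2}r,x\rangle$. Then $v=(U+sV)^2$. Since $\|H^{-1/2}r\|\le\sqrt{dT}\le T$, Assumption 1 and Markov's inequality show that the event
$$E=\{|U|\le\tau,\ |V|\le\tau T\}$$
fails with probability at most $CT^{-25}$.

The variable $s$ has density $1/(8|s|\log T)$ on $\{T^{-1}\le|s|\le T^3\}$. Therefore
$$\mathbb E_{i,s}Y=\frac12\sum_ic_ih_i^2\int_{T^{-1}\le|s|\le T^3}\frac{\operatorname{sgn}s}{s^2}\,\mathbf 1\{|U+sV|>h_i\}\,ds .$$
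On $E$, the indicator vanishes for $|s|<1/T$. Adding the range $|s|>T^3$ changes each integral by at most $2T^{-3}$. By Lemma 1 and (4), on $E$ we have
$$|\mathbb E_{i,s}Y-UV|\le CL^3T^{-3},\qquad
\mathbb E_{i,s}Y^2\le2K\log(T)\sum_ic_i^2h_i^4\,\frac{4V^2}{h_i^2}\le CL^5V^2 .$$
The complement of $E$ contributes at most $CT^{-3}$ to each of $\mathbb E|Y|$, $\mathbb EY^2$ and $\mathbb E|UV|$. For the last of these, use Cauchy–Schwarz and $\mathbb E[U^2V^2]\le CT^2$.

Now average over $r$. Since $\mathbb E[rr^\top]=I$,
$$\mathbb E[2UVH^{1/2}r]+2\lambda w_t=\nabla F_\lambda(w_t),\qquad\mathbb EV^2=\operatorname{tr}(H^{-1}\Sigma).$$
As $\|H^{1/2}r\|\le2\sqrt T$, the bias of $\tilde g$ is at most $CL^3T^{-5/2}\le C/T$. The second moment bound follows from $\|\tilde g\|_{H^{-1}}^2\le8dY^2+8$.

**The error.** We follow the standard analysis of gradient descent (Hazan et al., 2007). Let $M$ be the second moment bound, and let $D_t=\mathbb E\|w_t-w^*\|_H^2$. Since projection is nonexpansive,
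$$\mathbb E\langle\tilde g,w_t-w^*\rangle\le\alpha t(D_t-D_{t+1})+\frac M{4\alpha t}.$$
The condition $\alpha H\preceq\Sigma+\lambda I$ gives
$$F_\lambda(w_t)-F_\lambda(w^*)\le\langle\nabla F_\lambda(w_t),w_t-w^*\rangle-\alpha\|w_t-w^*\|_H^2.$$
Combining these with the bias bound,
$$\mathbb E[F_\lambda(w_t)-F_\lambda(w^*)]\le\alpha(t-1)D_t-\alpha tD_{t+1}+\frac M{4\alpha t}+\frac CT .$$
Summing over $t$ and applying Jensen's inequality bounds the error by $CML/(\alpha T)+C/T$. ∎

### B.2 Proof of Lemma 3

Let $\mu_k=2^{-k}$. We construct matrices satisfying
$$\Sigma+\mu_kI\preceq H_k\preceq2(\Sigma+\mu_kI),\tag{5}$$
starting from $H_0=2I$. We return $H_k$ for the last $k$ with $\mu_k\ge\mu$, which has the required properties. There are at most $2L$ stages, and each receives $n'=\lfloor T/(4L)\rfloor$ queries. If there is any stage at all, then $\mu\ge C_1L^5R^2d^2/T$.

Assume (5) for $k$. Draw $g\sim\mathcal N(0,I)$, query $H_k^{-1/2}g$, and form $X=\frac12v(gg^\top-I)$. With $z=H_k^{-1/2}x$ we have $v=(\langle g,z\rangle-y)^2$. The Gaussian moment formulas give
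$$\mathbb EX=\mathbb E[zz^\top]=H_k^{-1/2}\Sigma H_k^{-1/2}.$$

By (5), $\mathbb E\|z\|^2\le d$ and $\|z\|^2\le\|x\|^2/\mu$. Splitting according to whether $\|x\|^2\le100LR^2$, which fails with probability at most $eT^{-100}$, yields $\mathbb E\|z\|^4\le CLR^2d/\mu$. For a unit vector $u$, Cauchy–Schwarz over $g$ now gives
$$u^\top\mathbb E[X^2]u=\tfrac14\mathbb E\big[v^2\|\langle g,u\rangle g-u\|^2\big]\le Cd\,\mathbb E\big[\|z\|^4+y^4\big]\le CLR^2d^2/\mu=:\sigma^2 .$$

With probability at least $1-T^{-20}$, we have $\|x\|^2\le CLR^2$, $y^2\le CL$, $\langle g,z\rangle^2\le CL\|z\|^2$ and $\|g\|^2\le CLd$. In that case $\|X\|\le M:=CL^3R^2d/\mu$. Replacing $X$ by $X\mathbf 1\{\|X\|\le M\}$ does not increase its second moment. It changes the mean by at most $\sigma T^{-10}\le1/16$ in norm.

The matrix Bernstein inequality (Tropp, 2012) states that independent centered symmetric $d\times d$ matrices with $\|W_j\|\le2M$ and $\|\mathbb EW_j^2\|\le\sigma^2$ satisfy
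$$\Pr\Big(\Big\|\frac1{n'}\sum_{j=1}^{n'}W_j\Big\|\ge\varepsilon\Big)\le2d\exp\left(-\frac{n'\varepsilon^2/2}{\sigma^2+2M\varepsilon/3}\right).$$
Apply it to the centered truncated matrices, with $\varepsilon=1/16$. For large enough $C_1$, the average $\bar X$ of the $n'$ original matrices satisfies $\|\bar X-\mathbb EX\|\le1/8$ with probability at least $1-T^{-2}$. Set
$$H_{k+1}=H_k^{1/2}\bar XH_k^{1/2}+H_k/8+\mu_{k+1}I .$$
On this event,
$$\Sigma+\mu_{k+1}I\preceq H_{k+1}\preceq\Sigma+\mu_{k+1}I+H_k/4\preceq2(\Sigma+\mu_{k+1}I),$$
which is (5) for $k+1$. A union bound over the stages completes the proof. ∎

### B.3 Proof of Lemma 4

The posterior is proportional to the Gaussian prior times a factor $Q^{-1/2}e^{-Z^2/(2Q)}$ for each active round. Each $Q$ is a polynomial in $(G,\theta)$ that is at least one. So $\pi_t$ is smooth and positive, it has Gaussian tails, and $\nabla\log\pi_t$ grows at most polynomially. This justifies the integrations by parts below.

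**Part 1.** We have
$$\nabla\log\pi_{t+1}=\nabla\log\pi_t+\mathbf 1\{\text{active}\}\cdot\tfrac12(Z^2/Q-1)\,\nabla\log Q.$$
Given the past and $(G,\theta)$, the scalar multiplying $\nabla\log Q$ has mean zero and second moment $p/2$. So the cross terms vanish in expectation. Since
$$\nabla_GQ=-2\nu(a-Gb)b^\top,\qquad\nabla_\theta Q=-2\epsilon(1-\epsilon\langle\theta,b\rangle)b,$$
we obtain
$$\mathbb E_tA_{t+1}=A_t+\frac{2p\nu}{m^2}\mathbb E_t\left[\frac{\nu\|a-Gb\|^2}{Q^2}\right]bb^\top,\qquad
\mathbb E_tB_{t+1}=B_t+\frac{2p\epsilon^2}m\mathbb E_t\left[\frac{(1-\epsilon\langle\theta,b\rangle)^2}{Q^2}\right]bb^\top .$$
Both numerators inside the expectations are at most $Q$.

**Part 2.** We adapt the usual proof of Hardy's inequality. Take any $a,b,u\in\mathbb R^m$ with $\langle b,u\rangle=1$. Let $r=Gb-a$ and $N=\|r\|^2+1/\nu$. As a function of $G$, the matrix field $ru^\top/N$ has divergence
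$$\frac mN-\frac{2\|r\|^2}{N^2}\ge\frac{m-2}N .$$
Integration by parts and Cauchy–Schwarz give
$$(m-2)\,\mathbb E_t[1/N]\le-\mathbb E_t\left[\frac{r^\top(\nabla_G\log\pi_t)u}N\right]\le\sqrt{\mathbb E_t[1/N]}\,\sqrt{m^2\,u^\top A_tu}.$$
Hence $\mathbb E_t[1/N]\le4u^\top A_tu$ for $m\ge4$. Every $u\ne0$ is admissible for some $b$, so $A_t$ is positive definite. For the actual query, the claim is trivial if $b=0$. Otherwise take $u=A_t^{-1}b/(b^\top A_t^{-1}b)$ and use $\nu/Q\le1/N$.

**Part 3.** Integration by parts gives $\mathbb E_t[(\theta-\mathbb E_t\theta)(\nabla_\theta\log\pi_t)^\top]=-I$. By Cauchy–Schwarz, $B_t$ is positive definite and the posterior covariance of $\theta$ is at least $(mB_t)^{-1}$; this is the Cramér–Rao inequality. Take traces, and apply $1/s\ge1-\log s$ to each eigenvalue $s$ of $B_t$. ∎

### B.4 Proof of Lemma 5

Let $\beta=p\epsilon/64$ and $D=\beta^2/(\lambda+\beta)$. For a regular pair, consider
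$$w=\kappa\,(G\theta,\theta)/\|\theta\|,\qquad\kappa=\frac\beta{44(\lambda+\beta)}.$$
Then $\|w\|^2\le10\kappa^2\le1$. With $s=\epsilon\kappa\|\theta\|\in[\epsilon\kappa/2,\,1/2]$, and using $\nu'\le\lambda$,
$$F_\lambda(0)-F_\lambda(w^*)\ge\frac p{64}(2s-s^2-\nu'\kappa^2)-10\lambda\kappa^2\ge\frac34\beta\kappa-11\lambda\kappa^2\ge\frac D{88}.$$

Write the second block of $\bar w_T$ as $\omega u$, with $\omega\in[0,1]$ and $\|u\|=1$, and let $\rho=\langle\theta,u\rangle$. Dropping nonnegative terms of $F_\lambda(\bar w_T)$ gives
$$F_\lambda(0)-F_\lambda(\bar w_T)\le2\beta\rho\omega-\lambda\omega^2 .$$
If the pair is regular and $F_\lambda(\bar w_T)-F_\lambda(w^*)\le D/176$, then the right side is at least $D/176$. This forces $\rho>0$, $D/176\le2\beta\rho$ and $\lambda D/176\le\beta^2\rho^2$. Together these give $2\rho+\rho^2\ge1/176$, and so $\rho\ge1/400$.

Let $q=10^{-7}$, and let $m$ be large enough that the pair is regular with probability at least $1-q$. Suppose that the error is at most $qD/176$ for every regular pair. By Markov's inequality, $\Pr(\rho<1/400)\le2q$. Since $\mathbb E\rho^2\le\mathbb E\|\theta\|^2=1$, it follows that
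$$\mathbb E\rho\ge(1-2q)/400-\sqrt{2q}>1/800 .$$
On the other hand, part 3 of Lemma 4 gives
$$\mathbb E\|\mathbb E_T\theta\|^2=1-\mathbb E\|\theta-\mathbb E_T\theta\|^2\le3\delta.$$
Therefore $\mathbb E\rho=\mathbb E\langle\mathbb E_T\theta,u\rangle\le\sqrt{3\delta}<1/800$, a contradiction. ∎

### B.5 Proof of Theorem 3

Let $p=1/(8\sqrt T)$ and $k=\lceil1+2\sqrt{\log(1/p)}\rceil$, and let $\varphi_s$ be the $\mathcal N(0,s)$ density. Define two distributions $P_\pm$ as follows. With probability $1-p$, $x=0$ and $4y\sim\mathcal N(0,2)$. Otherwise $(x,y)=(\xi,\eta)/4$, where $(\xi,\eta)$ has density
$$\varphi_1(\xi)\,\varphi_1(\eta)\,\big(1\pm\sin\xi\,\sin k\eta\big).$$
Both marginals of this density are standard Gaussian, so Assumption 1 holds. Below, $\mathbb E_0$ refers to independent standard Gaussians $\xi,\eta$.

**The distributions are hard to distinguish.** At a query $w$, the observation is a function of $4(wx-y)$. This variable has density
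$$f_\pm=(1-p)\varphi_2+p\,\varphi_{1+w^2}\,(1\pm\psi),\qquad\psi(z)=\mathbb E_0[\sin\xi\sin k\eta\mid w\xi-\eta=z].$$
If $|w|\le1$, then $\varphi_{1+w^2}\le\sqrt2\,\varphi_2$. Hence $|f_+/f_--1|\le2\sqrt2\,p/(1-p)\le4p$.

If $|w|>1$, write $2\sin\xi\sin k\eta=\cos(\xi-k\eta)-\cos(\xi+k\eta)$. Under $\mathbb E_0$, the component of $(\xi,\eta)$ along $(1,w)$ is independent of $w\xi-\eta$. Integrating it out gives
$$|\psi|\le\max_\pm\exp\left(-\frac{(1\pm kw)^2}{2(1+w^2)}\right)\le e^{-(k-1)^2/4}\le p .$$
So again $|f_+/f_--1|\le2p/(1-p)\le4p$.

Each query therefore has Kullback–Leibler divergence at most $16p^2$. By the chain rule, the whole transcript has divergence at most $1/4$. By Pinsker's inequality, the total variation distance is below $1/2$. Thus for one choice of sign, $\pm\bar w_T\le0$ with probability at least $1/4$ under $P_\pm$.

**The wrong sign is costly.** Since $\mathbb E_0[\xi\sin\xi]=e^{-1/2}$, the two objectives satisfy
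$$F_\pm'(0)=\mp\frac p4e^{-1/2}\,\mathbb E_0[\ell'(\eta/4)\sin k\eta],\qquad\ell'(\eta/4)=\frac\eta2+\frac12\sum_{j\ge1}\frac{\sin(j\eta/4)}{j^3}.$$
We have $\mathbb E_0[\eta\sin k\eta]\ge0$, and for $s\ge0$,
$$\mathbb E_0[\sin s\eta\,\sin k\eta]=\tfrac12\big(e^{-(s-k)^2/2}-e^{-(s+k)^2/2}\big)\ge0.$$
Keeping only the term $j=4k$ gives $\mp F_\pm'(0)\ge p\gamma$, where $\gamma=c/k^3\le1$. Also $0\le F_\pm''\le3\,\mathbb Ex^2\le p$. It follows that $F_\pm(\pm\gamma)\le F_\pm(0)-p\gamma^2/2$, whereas $F_\pm(w)\ge F_\pm(0)$ whenever $\pm w\le0$. The error is therefore at least
$$p\gamma^2/8\ge\frac c{\sqrt T\log^3T}.\qquad∎$$
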